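# The Complexity of Equivalence and Refinement in History-Free Probabilistic NetKAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smolka et al. proved that equivalence is decidable in history-free Probabilistic NetKAT, using stochastic matrices of doubly exponential size. We determine the complexity of the problem. When the packet fields are part of the input, it is EXPSPACE-complete, and it is already hard for guarded programs with one loop, Boolean fields, and fair coins. Refinement, meaning stochastic domination of output sets, is 2EXPTIME-complete. Both upper bounds extend to fields that range over all natural numbers and can be copied and compared. When the number of packets is finite and given in unary, the two problems are complete for PSPACE and EXPTIME. For programs without iteration, they are complete for $\mathrm{C_=P^{NP}}$ and coNEXPTIME.

## 1 Introduction

A decision procedure for program equivalence turns a language into a verification tool: a system is correct when its model is equivalent to its specification. How far such a tool can go depends on the complexity of the problem. For the network language NetKAT [5], equivalence is PSPACE-complete, even without packet histories [6].

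Probabilistic NetKAT (ProbNetKAT) [3, 4] adds random choice, so that a program maps a set of packets to a distribution over such sets. Smolka et al. [1, 2] proved that equivalence is decidable for history-free programs over finitely many packets. Their procedure builds a matrix with one row for each *set* of packets, and so takes doubly exponential time and space. They give no lower bound, and to our knowledge the complexity of the problem has not been determined.

We determine it, and we remove the assumption that there are finitely many packets. We also classify *refinement*, the order $p\le q$ that says one program delivers more than another. In NetKAT, $p\le q$ abbreviates an equation. In ProbNetKAT, it cannot be reduced to equivalence in polynomial time unless EXPSPACE = 2EXPTIME.

An *instance* lists the fields, their ranges, and two history-free programs, with all numbers in binary. It is *explicit* if the number of packets is finite and is also given in unary.

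**Theorem 1.1.** *The following problems are complete for the indicated classes under polynomial-time many-one reductions.*

| Instances | Equivalence | Refinement |
|---|---|---|
| All | EXPSPACE | 2EXPTIME |
| Explicit | PSPACE | EXPTIME |
| Star-free | $\mathrm{C_=P^{NP}}$ | coNEXPTIME |

*The upper bounds allow fields to be copied and compared, and those in the first and third rows allow infinite ranges. The lower bounds hold in the language of [1], with Boolean fields, fair coins, and at most one loop per program.*

*In the first two rows, equivalence remains hard when both programs are guarded. It also remains hard when one program is unrestricted and the other is a sequence of assignments.*

Since PSPACE ≠ EXPSPACE, random choice provably makes history-free NetKAT harder.

**Contributions and outline.** The main contributions are the lower bounds and the extension to infinite ranges. After examples (§2) and background (§3), we prove the upper bounds in §4, by truncating infinite ranges and evaluating the closed form of [1] with standard space-efficient linear algebra. We prove hardness of equivalence in §5 and of refinement in §6. Star-free programs are treated in §7. We discuss related work in §8 and conclude in §9.

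## 2 Overview

**Packets share coins.** A choice $p\oplus q$ is resolved once for the whole input set, so the packets in a set behave in a correlated way.

Let $f$ range over $\{0,1,2\}$. Let $p$ apply a uniformly random even permutation to $f$, and let $q$ apply a uniformly random odd one. Both send any set to a uniformly random set of the same size, so $p\equiv q$. Now add a field $g$ that neither program mentions. If $g$ has one value, nothing changes. If it has two, the output on $\{(f{=}0,g{=}0),(f{=}1,g{=}1)\}$ reveals the permutation, and equivalence fails. Thus the values that a program does not mention cannot be represented by a single spare value.

Shared coins also drive the lower bounds. In a loop that draws one random letter per iteration, all packets read the same random word. With $s$ header bits, we can have $2^s$ packets each check one tape cell of a computation spelled by that word.

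**Refinement concerns all monotone events.** Consider
$$p=(f\leftarrow0)\oplus(f\leftarrow1),\qquad q=\mathsf{drop}\oplus(f\leftarrow0\ \&\ f\leftarrow1).$$
For every set $b$, the program $q$ outputs a superset of $b$ at least as often as $p$ does. Yet $p\not\le q$: on a nonempty input, $p$ always delivers something, while $q$ does so half of the time. Finding a violating monotone event is an optimization problem, and §6 uses it to evaluate a circuit of doubly exponential size.

## 3 Background on Probabilistic NetKAT

### 3.1 Syntax

Each field $f$ has a range $D_f$, which is either $[d]=\{0,\dots,d-1\}$ for some $d\ge1$, or $\mathbb N$. The set of packets is $\mathsf{Pk}=\prod_fD_f$. *Predicates* $t$ are Boolean combinations of $\mathsf{skip}$, $\mathsf{drop}$, and tests $f=v$. *Programs* are given by
$$p,q::=t\mid f\leftarrow v\mid p\,\&\,q\mid p;q\mid p\oplus_rq\mid p^*,$$
where $v\in D_f$ and $r\in[0,1]$ is rational. An unlabelled $\oplus$ is a uniform choice. With finite ranges, this is the language of [1].

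In the upper bounds we also allow tests $f<v$, $f=g$, $f<g$, and assignments $f\leftarrow g$ with $D_g\subseteq D_f$.

We abbreviate $t;p\ \&\ \neg t;q$ by **if** $t$ **then** $p$ **else** $q$, and $(t;p)^*;\neg t$ by **while** $t$ **do** $p$. A program is *guarded* if, outside predicates, it uses $\&$ and $*$ only in these forms.

Throughout, $n$ is the length of the instance. If $\mathsf{Pk}$ is finite, we write $N=|\mathsf{Pk}|$, so that $N\le2^n$.

### 3.2 Semantics

For finite $\mathsf{Pk}$, the semantics of [1] is a stochastic matrix $B[p]$ indexed by sets of packets. Predicates and assignments give the 0/1 matrices that filter or update each packet of the input set. The other cases are
$$B[p\,\&\,q]_{ab}=\sum_{b_1\cup b_2=b}B[p]_{ab_1}B[q]_{ab_2},\qquad B[p;q]=B[p]B[q],$$
$$B[p\oplus_rq]=rB[p]+(1-r)B[q],\qquad B[p^*]=\lim_iB[p^{(i)}],$$
where $p^{(0)}=\mathsf{skip}$ and $p^{(i+1)}=\mathsf{skip}\ \&\ p;p^{(i)}$.

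It is convenient to toss all coins in advance. Define a random relation $R_p\subseteq\mathsf{Pk}\times\mathsf{Pk}$ as follows, making all samples independently.

- A predicate or assignment gives the graph of its partial function on packets.
- $R_{p\&q}=R_p\cup R_q$, and $R_{p;q}$ is the composite $R_p;R_q$.
- $R_{p\oplus_rq}$ is $R_p$ with probability $r$ and $R_q$ otherwise.
- $R_{p^*}=\bigcup_{i\ge0}R_1;\cdots;R_i$, where $R_1,R_2,\dots$ are copies of $R_p$.

Write $R(a)$ for the image of $a$ under $R$.

**Lemma 3.1.** *If $\mathsf{Pk}$ is finite, then $B[p]_{ab}=\Pr[R_p(a)=b]$.*

*Proof.* Use induction on $p$. All cases except iteration follow directly from independence. By those cases, row $a$ of $B[p^{(i)}]$ is the law of $\bigcup_{i'\le i}(R_1;\cdots;R_{i'})(a)$. These sets increase, and by finiteness they eventually equal $R_{p^*}(a)$. Hence their laws converge to its law. ∎

For infinite $\mathsf{Pk}$, we take the law of $R_p(a)$ as the semantics. We show in §4.1 that it has finite support.

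### 3.3 Equivalence and refinement

We write $p\equiv q$ if $R_p(a)$ and $R_q(a)$ have the same law for all $a\subseteq\mathsf{Pk}$. We write $p\le q$ if
$$\Pr[R_p(a)\in\mathcal U]\le\Pr[R_q(a)\in\mathcal U]$$
for all $a$ and all upward closed families $\mathcal U\subseteq2^{\mathsf{Pk}}$. This is the order of Saheb-Djahromi [7] on which the semantics of [4] is built. Every singleton family is a difference of two nested upward closed families, so $p\equiv q$ iff $p\le q$ and $q\le p$.

In [1, §3.3], the order is written using only the families $\{b':b\subseteq b'\}$. The second example of §2 shows that this condition is strictly weaker. We call it *cone refinement* and classify it in Corollary 5.3.

## 4 Upper Bounds

### 4.1 Infinite ranges

Suppose there are $k$ fields. Let $c\ge0$ bound all finite range sizes and all field values mentioned in $p$ and $q$, and put $\tau=(c+1+k)^k$.

**Theorem 4.1 (Truncation).** *Replacing every infinite range by $\{0,\dots,c+k\tau\}$ changes neither the truth of $p\le q$ nor that of $p\equiv q$.*

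*Proof.* Call a value *small* if it is at most $c$, and *large* otherwise. A *renaming* is a strictly increasing partial map on $\mathbb N$ that fixes every small value. Renamings act on packets fieldwise. Call two packets *similar* if a renaming maps one to the other. Each similarity class has a member with all values at most $c+k$, so there are at most $\tau$ classes.

Call a relation $R$ *uniform* if, for every $(\pi,\pi')\in R$:

1. each large value of $\pi'$ occurs in $\pi$; and
2. $(h\pi,h\pi')\in R$ for every renaming $h$ defined on the values of $\pi$.

Predicates and assignments are uniform, and uniformity is preserved by composition and arbitrary unions. So $R_p$ is always uniform. A uniform relation is determined by the image of one packet from each class, and by (1) each such image lies in a fixed finite set. There are thus finitely many uniform relations, which proves the claim of finite support in §3.2.

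Let $\mathsf{Pk}'$ be the truncated packet space. By (1), uniform relations map $\mathsf{Pk}'$ into itself. Restriction to $\mathsf{Pk}'$ therefore commutes with union and composition, and takes $R_p$ to the random relation of $p$ over $\mathsf{Pk}'$. So refinement over $\mathsf{Pk}$ implies refinement over $\mathsf{Pk}'$.

For the converse, fix $a\subseteq\mathsf{Pk}$. Choose $a'\subseteq\mathsf{Pk}'$ with one packet from each class that meets $a$, such that no two of them share a large value. The $k\tau$ available large values suffice. We claim that for uniform $R$ and $S$,
$$R(a')\subseteq S(a')\implies R(a)\subseteq S(a).\tag{4.1}$$
Let $\pi\in a$ and $(\pi,\pi')\in R$. Choose $h$ with $h\pi\in a'$. Then $h\pi'\in R(a')$, so $(\rho,h\pi')\in S$ for some $\rho\in a'$.

- If $\pi'$ has a large value, then by (1) the packets $\rho$ and $h\pi$ share a large value. Hence $\rho=h\pi$, and applying $h^{-1}$ gives $(\pi,\pi')\in S$.
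- Otherwise every renaming fixes $\pi'$. Choose $h'$ with $h'\rho\in a$. Then $(h'\rho,\pi')\in S$.

In both cases $\pi'\in S(a)$, which proves (4.1).

Given an upward closed $\mathcal U\subseteq2^{\mathsf{Pk}}$, let $\mathcal U'\subseteq 2^{\mathsf{Pk}'}$ be the upward closure of $\{R(a'):R\text{ uniform},\ R(a)\in\mathcal U\}$. By (4.1), every uniform $S$ satisfies $S(a')\in\mathcal U'$ iff $S(a)\in\mathcal U$. Thus a violation of refinement at $(a,\mathcal U)$ gives one at $(a',\mathcal U')$. The statement for equivalence follows from mutual refinement. ∎

The new range bound has polynomially many bits, and the programs are unchanged. From now on we assume that $\mathsf{Pk}$ is finite.

### 4.2 Evaluating the closed form in small space

We use three known results.

**Closed form** ([1, §5.1]; [2, §4]). Define a Markov chain on pairs of packet sets by $S_{(a,b),(a',b')}=[b'=a\cup b]\,B[p]_{aa'}$. Call $(a,b)$ *saturated* if every state reachable from it has second component $b$. Let $U$ be the 0/1 matrix that sends each saturated $(a,b)$ to $(\emptyset,b)$ and fixes the other states. With the states $(\emptyset,b)$ listed first,
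$$SU=\begin{pmatrix}I&0\\E&Q\end{pmatrix}.$$
The matrix $I-Q$ is invertible, and for $a\ne\emptyset$,
$$B[p^*]_{ab}=\big((I-Q)^{-1}E\big)_{(a,\emptyset),(\emptyset,b)}.$$
Row $\emptyset$ of $B[p^*]$ is the point mass at $\emptyset$.

**Arithmetic in small space** [8, 9, 10]. On inputs of length $W$, iterated integer sums, integer products, integer determinants, and directed reachability are computable in space $O(\log^2W)$. They are also computable in polynomial time.

**Maximum closure** [11]. Given a finite poset with rational weights written in binary, an upward closed subset of maximum total weight can be found in polynomial time.

**Theorem 4.2.** *Equivalence and cone refinement are decidable in space $O(n^3N^2)$. Refinement is decidable in time $2^{O(nN)}$.*

*Proof.* Represent $B[p]$ as $A_p/d_p$, with $A_p$ an integer matrix and $d_p$ a positive integer. Take $d_p=1$ for predicates and assignments, and $d_{p\&q}=d_{p;q}=d_pd_q$. If $r$ has denominator $v$, take $d_{p\oplus_rq}=vd_pd_q$. The numerators are then sums of products, by §3.2.

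For iteration, put $d=d_p$. The matrices $X=dI-dQ$ and $dE$ are integral, and
$$(I-Q)^{-1}E=\frac{\operatorname{adj}(X)\,(dE)}{\det X}.$$
Take $d_{p^*}=|\det X|$. The matrix $X$ has at most $4^N$ rows, each of $\ell_1$-norm at most $2d$. Hence $d_{p^*}\le(2d)^{4^N}$.

Put $\ell_p=\log_2(2d_p)$. A binary constructor gives $\ell\le\ell_p+\ell_q+n$, and a star gives $\ell\le2\cdot4^N\ell_p$. Thus every subprogram has $\ell\le n^2(2\cdot4^N)^n$. The entries of $A_p$ lie between $0$ and $d_p$, so every representation has length at most $W=2^{O(nN)}$.

Each constructor computes its representation from those of its arguments by a constant number of layers of the operations listed above. In particular, saturation is a reachability question, and the entries of the adjugate are determinants. So each constructor needs space $O(\log^2W)=O(n^2N^2)$. The matrices of predicates and assignments can be generated within the same bound.

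We do not store intermediate representations. Whenever a constructor needs a bit of an argument, we recompute that bit. The recursion has depth at most $n$, giving space $O(n^3N^2)$.

For equivalence, compare $d_qA_p$ and $d_pA_q$ entrywise. For cone refinement, compare the sums of their entries $(a,b')$ over $b'\supseteq b$, for all $a$ and $b$.

For refinement, compute and store the representations in time polynomial in $W$. For each $a$, give each $b\in2^{\mathsf{Pk}}$ the weight $B[p]_{ab}-B[q]_{ab}$. Then use maximum closure to check that no upward closed family has positive weight. ∎

This proves the upper bounds in the first two rows of Theorem 1.1.

## 5 Hardness of Equivalence

### 5.1 Packets as monitors

Fix a deterministic one-tape Turing machine with a designated state *ready*. Suppose that on input $x$ it stays within the cells $[m]$, where $m=2^s\ge\max(4,|x|)$.

Write its configurations as words $C_0,C_1,\dots\in\Gamma^m$, attaching the control state to the scanned cell. A halted configuration repeats forever. There is a fixed function $\delta$ with
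$$C_{t+1}[j]=\delta(C_t[j-1],C_t[j],C_t[j+1]),$$
where indices are taken modulo $m$. Call time $t$ *ready* if the letter $C_t[0]$ carries the ready state. Add unused letters so that $\Gamma\cup\{\#\}$ has size a power of two, and put $\lambda=1/(|\Gamma|+1)\le1/2$.

All our fields are Boolean. They form two $s$-bit blocks `i` and `j`, five blocks `y`, `left`, `mid`, `right`, `exp` that each hold a letter, and a constant number of flags. We call `j` the *index* of a packet. We use three helper programs:

- `zero` sets all fields to 0.
- `erase` sets all fields outside `j` to 0.
- `fork` is $(j_1\leftarrow0\ \&\ j_1\leftarrow1);\cdots;(j_s\leftarrow0\ \&\ j_s\leftarrow1)$, which produces every index.

Now define the following programs. Arithmetic is modulo $m$, and a missing else-branch is $\mathsf{skip}$.

```
scan = erase; go←1; ok←1; exp←C₀[j];
       while go=1 do
         ( y←uniform letter of Γ∪{#};
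           if y=# then go←0 else step )

step = (if i=j−1 then left←y);
       (if i=j   then (mid←y; if y≠exp then ok←0));
       (if i=j+1 then right←y);
       (if i=0   then rdy←[y carries the ready state]);
       (if i=m−1 then exp←δ(left,mid,right));
       i←i+1

acc  = ok=1; rdy=1; i=0
```

These abbreviate guarded programs of size polynomial in $s+|x|$ in the language of [1]. The tests on `i` and `j` are Boolean formulas with $O(s^2)$ atoms. The increment goes through the bits from the most significant down, flipping a bit if all lower bits are 1. The assignment `exp←C₀[j]` needs $O(|x|+1)$ cases. Operations on letters have constant size, and the random letter is drawn with fair coins.

Each copy of the loop body's random relation fixes one value of `y` for all packets. Almost surely $\#$ is eventually drawn. Let $w\in\Gamma^*$ be the word drawn before the first $\#$. A given word $w$ has probability $\lambda^{|w|+1}$.

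Given $w$, `scan` maps all input packets of index $j$ to the same single packet, which we call *monitor $j$*.

**Lemma 5.1.** *All $m$ monitors satisfy `acc` iff $w=C_0C_1\cdots C_t$ for a ready time $t$. In that case, monitor $j$ has `mid` $=C_t[j]$.*

*Proof.* The conditions `i=0` and `rdy=1` hold exactly when $w$ consists of one or more rows of length $m$ and the first letter of the last row carries the ready state.

Monitor $j$ compares position $j$ of the first row with $C_0[j]$. At the end of each row, it has recorded positions $j-1$, $j$, $j+1$ of that row. It compares their image under $\delta$ with position $j$ of the next row, if there is one. By induction on the rows, all monitors keep `ok=1` iff the rows are $C_0,C_1,\dots$ in order. Finally, `mid` holds position $j$ of the last row. ∎

### 5.2 The reductions

**Theorem 5.2.** *Equivalence is EXPSPACE-hard, and PSPACE-hard on explicit instances, in each of the following cases:*

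*(a) one program has one loop and the other is a sequence of assignments;*

*(b) both programs are guarded and have one loop.*

*Proof.* Take a language in EXPSPACE or PSPACE, and a machine for it that has a ready time iff it accepts. For EXPSPACE we can choose $s$ polynomial in $|x|$. For PSPACE we can choose $s=O(\log|x|)$, and then $N=2^{2s+O(1)}$ is polynomial. Both classes are closed under complement, so it suffices to build programs that are equivalent iff there is no ready time.

(a) Let $p=$ `fork; scan; ¬acc; zero`. On a nonempty input, $p$ outputs $\emptyset$ if all monitors accept, and the all-zero packet otherwise. By Lemma 5.1, the first outcome has positive probability iff there is a ready time. So $p\equiv$ `zero` iff there is none.

(b) A guarded program cannot fork, so the monitors must come from the input. We therefore have to hide the difference between the programs whenever a monitor is absent or rejects.

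Add flags `u`, `o`, `par`. Obtain `scan′` from `scan` by inserting the following at the start of `step`:

```
(u←0 ⊕ u←1); (if i=0 then par←0); par←par xor u; (if i=j then o←u)
```

For $\beta\in\{0,1\}$, let $p_\beta$ be

```
scan′; acc; (if j=0 then o←o xor par xor β); set all fields except j, o to 0
```

Fix an input and condition on $w$. This determines the set $J\subseteq[m]$ of indices that occur in the input and pass `acc`, and $J$ does not depend on $\beta$. If $J=\emptyset$, both programs output $\emptyset$.

Otherwise $w$ ends with a complete row. The bits $u_0,\dots,u_{m-1}$ drawn during that row are independent and uniform. The output is $\{(j,o_j):j\in J\}$, where
$$o_j=u_j\quad(j>0),\qquad o_0=\beta+u_1+\dots+u_{m-1}\bmod2.$$
So $(o_j)_{j\in[m]}$ is uniform among the vectors of parity $\beta$. Its restriction to any proper subset of the coordinates is uniform, whatever $\beta$ is.

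If there is no ready time, then $J\ne[m]$ always, and $p_0\equiv p_1$. If there is one, take an input containing every index. With positive probability, $p_0$ outputs $m$ packets whose `o` bits have even parity. The program $p_1$ never does. ∎

**Corollary 5.3.** *Over finite ranges, cone refinement is EXPSPACE-complete, and PSPACE-complete on explicit instances.*

*Proof.* Theorem 4.2 gives the upper bounds. In (a), `zero` is below $p$ in the cone order iff $p\equiv$ `zero`. ∎

The construction also shows that inequivalence can escape both small tests and approximate arithmetic.

**Corollary 5.4.** *For each $s\ge2$, there are programs of size polynomial in $s$ with the following properties.*

1. *Two guarded programs are inequivalent, but agree on every input with fewer than $2^s$ packets.*
2. *One program drops a nonempty input with a probability that is positive but less than $2^{-2^{2^s}}$.*

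*Proof.* For (1), apply (b) to any machine with a ready time. For (2), apply (a) to a machine that, on input $1^s$, counts to $2^{2^s}$ in space $2^{s+O(1)}$ and is then ready exactly once. If this happens at time $t\ge 2^{2^s}$, the drop probability is $\lambda^{m(t+1)+1}<2^{-t}$. ∎

## 6 Hardness of Refinement

The monitors simulate only exponential space. This is enough to *list* the gates of a doubly exponential circuit. We arrange that the search for a violating event *evaluates* them.

### 6.1 Sampling from a computation

Give the machine of §5.1 sixteen extra binary tracks, initially 0. In each configuration, a track spells a subset of $[m]$. Suppose that the ready times are $t_0<\dots<t_Z$, and let $T_{z,\kappa}$ be the set on track $\kappa$ at time $t_z$. Define

```
out(κ) = (if acc then (track κ of mid is 1) else fork); erase
p      = fork; scan; (out(1) ⊕ … ⊕ out(8))
q      = fork; scan; (out(9) ⊕ … ⊕ out(16))
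```

Identify erased packets with their indices. For a family $\mathcal D\subseteq2^{[m]}$, put
$$\sigma_z(\mathcal D)=\sum_{\kappa=9}^{16}[T_{z,\kappa}\in\mathcal D]-\sum_{\kappa=1}^{8}[T_{z,\kappa}\in\mathcal D].$$

**Lemma 6.1.** *There are weights $\omega_z>0$ with $\omega_{z+1}\le\omega_z/16$ such that $p\not\le q$ iff $\sum_z\omega_z\sigma_z(\mathcal D)>0$ for some downward closed $\mathcal D\subseteq2^{[m]}$.*

*Proof.* Let $\omega_z=\lambda^{m(t_z+1)+1}$, the probability of the word $C_0\cdots C_{t_z}$. Consecutive weights have ratio at most $\lambda^m\le1/16$.

Both programs map $\emptyset$ to $\emptyset$, so consider a nonempty input. By Lemma 5.1, if $w=C_0\cdots C_{t_z}$, then `out(κ)` produces $T_{z,\kappa}$. For every other word, some monitor rejects and forks, and both programs output $[m]$. Hence the output laws $\mu$ of $p$ and $\nu$ of $q$ satisfy
$$\nu(\mathcal D)-\mu(\mathcal D)=\tfrac18\sum_z\omega_z\sigma_z(\mathcal D).$$
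Taking complements, $p\le q$ holds iff this quantity is at most 0 for every downward closed $\mathcal D$. ∎

### 6.2 Evaluating a circuit

**Theorem 6.2.** *Refinement is 2EXPTIME-hard, and EXPTIME-hard on explicit instances.*

*Proof.* Let $L$ be decidable in time $2^h$, where $h=h(|x|)\ge|x|$ is $2^{\mathrm{poly}(|x|)}$ in the first case and a polynomial in the second.

The tableau construction [14] gives a circuit with gates $0,\dots,Z-1$ whose last gate has value 1 iff $x\in L$. Each gate is a constant or a binary Boolean function of earlier gates. After enlarging $h$ by a constant factor, we have $2Z\le2^h$, and the gates can be listed in order from $x$ in space $O(h)$.

*Claims and steps.* A *claim* is a pair $(z,v)$, read as "gate $z$ has value $v$". Let $Y^*$ be the set of true claims. A constant gate $z$ with value $v$ has one *step*, the set $\{(z,v)\}$. A gate $z$ that applies $\mathrm{op}$ to gates $z_1,z_2$ has four steps, indexed by $u_1,u_2\in\{0,1\}$:
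$$\{(z_1,u_1),\ (z_2,u_2),\ (z,\mathrm{op}(u_1,u_2))\}.$$

*Encoding.* Name each claim by a string $\gamma\in\{0,1\}^h$. Let $\Omega=[h]^3\times\{0,1\}^3$, and define
$$e(\gamma)=\{(i_1,i_2,i_3,\gamma_{i_1},\gamma_{i_2},\gamma_{i_3}):i_1,i_2,i_3\in[h]\},\qquad e(X)=\bigcup_{\gamma\in X}e(\gamma).$$
For sets of claims $X,X'$ with $|X'|\le3$, we have
$$e(X)\subseteq e(X')\iff X\subseteq X',\qquad\text{and}\qquad e(X')\ne\Omega.\tag{6.1}$$
Indeed, if $\gamma\notin X'$, choose three positions that include one distinguishing $\gamma$ from each member of $X'$. They give an element of $e(\gamma)\setminus e(X')$. The second assertion holds because $|e(X')|\le3h^3<|\Omega|$.

*The machine.* Identify $\Omega$ with the first $8h^3$ tape cells. The machine works in rounds $z=0,\dots,Z$. In each round it writes the following sets on its tracks and is then ready exactly once.

| Round | Tracks 1–8 | Tracks 9–16 |
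|---|---|---|
| $z<Z$ | $\emptyset,\ e(z,0),\ e(z,1)$ | $e(X)$ twice for each step $X$ of $z$ |
| $Z$ | none | $e(Z-1,1)$ |

Each list is padded to length eight with copies of $\Omega$. The machine depends only on $L$ and uses space polynomial in $h$, so we can take $s=O(\log h)$. The programs of §6.1 are then constructible in polynomial time. If $h$ is polynomial, so is $N$.

*Correctness.* Write $\sigma(\mathcal D)=\sum_z\omega_z\sigma_z(\mathcal D)$. We show that $\sigma(\mathcal D)>0$ for some downward closed $\mathcal D$ iff $x\in L$.

If $\mathcal D$ is empty or contains $\Omega$, every $\sigma_z(\mathcal D)$ is 0. So assume $\emptyset\in\mathcal D$ and $\Omega\notin\mathcal D$. Let $Y$ be the set of claims $\gamma$ with $e(\gamma)\in\mathcal D$. By downward closure, $e(X)\in\mathcal D$ implies $X\subseteq Y$. Hence, for $z<Z$,
$$\sigma_z(\mathcal D)\le\varphi_z(Y):=2\,\#\{\text{steps of }z\text{ contained in }Y\}-|Y\cap\{(z,0),(z,1)\}|-1.\tag{6.2}$$
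Also $\sigma_Z(\mathcal D)=[(Z-1,1)\in Y]$.

Suppose that $Y$ agrees with $Y^*$ on all gates before $z$. Then $Y$ contains exactly one step of $z$ if it contains the true claim about $z$, and no step otherwise. So $\varphi_z(Y)$ is as follows.

| Claims about $z$ in $Y$ | True only | Neither | Both | False only |
|---|---|---|---|---|
| $\varphi_z(Y)$ | $0$ | $-1$ | $-1$ | $-2$ |

If $Y\ne Y^*$, let $z$ be the first gate at which they differ. Earlier rounds contribute at most 0, and every later round has $\sigma_{z'}\le8$. Therefore
$$\sigma(\mathcal D)\le-\omega_z+8\sum_{z'>z}\omega_{z'}\le-\omega_z+\tfrac8{15}\omega_z<0.$$
If $Y=Y^*$, then $\sigma(\mathcal D)\le\omega_Z\,[x\in L]$. So a positive value requires $x\in L$.

Conversely, suppose $x\in L$. Let $\mathcal D$ be the downward closure of $\{e(X):X\subseteq Y^*,\ |X|\le3\}$. By (6.1), we have $\Omega\notin\mathcal D$ and $Y=Y^*$, and (6.2) holds with equality. Thus $\sigma(\mathcal D)=\omega_Z>0$.

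By Lemma 6.1, $p\le q$ iff $x\notin L$. Both classes are closed under complement, so the theorem follows. ∎

## 7 Star-Free Programs

### 7.1 Equivalence

Without iteration, small inputs suffice to distinguish programs, in contrast to Corollary 5.4. Define
$$F(a,b)=\Pr[R_p\cap(a\times b)=\emptyset]-\Pr[R_q\cap(a\times b)=\emptyset].$$
The event $R\cap(a\times b)=\emptyset$ says that $R(a)\subseteq\mathsf{Pk}\setminus b$. By Möbius inversion, the probabilities of these events determine the law of $R(a)$. So $p\equiv q$ iff $F$ is identically 0.

**Lemma 7.1.** *Let $p\not\equiv q$ be star-free, with at most $c$ binary choice operators each. Then $F(a,b)\ne0$ for some $a,b$ of size at most $c+1$.*

*Proof.* Choose $(a,b)$ with $F(a,b)\ne0$ and $|a|+|b|$ minimal. For a relation $R$, let $a_R=\{\pi\in a:R(\{\pi\})\cap b=\emptyset\}$. For $a''\subseteq a$, put
$$G(a'')=\Pr[a_{R_p}=a'']-\Pr[a_{R_q}=a''].$$
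Then $F(a',b)=\sum_{a'\subseteq a''\subseteq a}G(a'')$ for all $a'\subseteq a$. By minimality, this sum is 0 unless $a'=a$. Möbius inversion gives $G(a'')=(-1)^{|a\setminus a''|}F(a,b)\ne0$ for all $2^{|a|}$ subsets $a''$.

But $R_p$ and $R_q$ together take at most $2^{c+1}$ values. Hence $|a|\le c+1$. The argument for $b$ is symmetric. ∎

A $\mathrm{GapP^{NP}}$ function is a difference of two $\mathrm{\#P^{NP}}$ functions, and $\mathrm{C_=P^{NP}}$ is the class of their zero sets. These functions are closed under products and under sums over all strings of a polynomial length [18].

**Theorem 7.2.** *Star-free equivalence is $\mathrm{C_=P^{NP}}$-complete.*

*Proof.* Let $K$ be the product of the denominators of all choices in $p$ and $q$. Resolve each choice by a uniform integer below its denominator. Once the choices are resolved, the condition $R_p\cap(a\times b)\ne\emptyset$ is in NP for listed sets $a,b$: guess a packet of $a$ and a branch at each $\&$, and follow the packet.

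So $K\cdot F(a,b)$ is in $\mathrm{GapP^{NP}}$. So is the sum of its squares over all pairs of lists of at most $n+1$ packets. By Lemma 7.1, that sum is zero iff $p\equiv q$.

For hardness, we recall the normal form for $g\in\mathrm{\#P^{NP}}$ (see [19]). Describe an accepting path by its choices, its oracle answers, and the lexicographically least witness for each positive answer. The description is unique, and its validity is in coNP. By the Cook–Levin theorem, we can therefore compute a Boolean formula $\psi$ with
$$g(x)=\#\{y\in\{0,1\}^l:\forall z\ \neg\psi(y,z)\}.$$
By padding, two given functions can be expressed with the same blocks $y$ and $z$.

Consider the program that assigns $y$ uniformly, forks over $z$, tests $\psi$, and sets all fields to 0. On a nonempty input, it outputs $\emptyset$ with probability $g(x)/2^l$ and the all-zero packet otherwise. The programs for $g$ and $g'$ are thus equivalent iff $g(x)=g'(x)$. ∎

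### 7.2 Refinement

**Theorem 7.3.** *Star-free refinement is coNEXPTIME-complete.*

*Proof.* To refute $p\le q$, guess $a\subseteq\mathsf{Pk}$. Compute both output laws by enumerating the at most $2^n$ resolutions of the choices. Then solve maximum closure on the union of their supports. This takes exponential time.

For hardness, we use the NEXPTIME-completeness of succinct 3SAT [20, Ch. 20]. An instance has clauses $K_y$ for $y\in\{0,1\}^l$, and provides a circuit that decides whether a given literal lies in $K_y$.

A packet holds a literal, a block $y$, and one scratch bit per gate. Let `clean` set $y$ and the scratch bits to 0, and let `negate` flip the sign of the literal. Let `notin` evaluate the circuit and drop the packet if its literal lies in $K_y$. Define
$$p=\mathtt{clean}\oplus_{2^{-l}}\mathsf{drop},\qquad q=\mathtt{clean};\ y\leftarrow\text{uniform};\ (\mathtt{negate}\ \&\ \mathtt{notin});\ \mathtt{clean}.$$
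The biased choice can be implemented with $l$ fair coins.

Let $a$ be the set of literals in the input, and $\bar a$ the set of their negations. Then $p$ outputs $a$ with probability $2^{-l}$ and $\emptyset$ otherwise. The program $q$ outputs $\bar a\cup(a\setminus K_y)$ for a uniform $y$.

So refinement holds on this input iff $a\subseteq\bar a\cup(a\setminus K_y)$ for some $y$. This says that some clause is disjoint from $a\setminus\bar a$. The sets $a\setminus\bar a$ are exactly the consistent sets of literals. Hence $p\le q$ iff the formula is unsatisfiable. ∎

This completes the proof of Theorem 1.1.

## 8 Related Work

The closest work is that of Smolka et al. [1, 2]. The matrix semantics, the closed form for iteration, and decidability over finite ranges are theirs. Their tool McNetKAT restricts both the syntax, to guarded programs, and the state space, to single packets. Theorem 5.2(b) shows that the first restriction alone does not lower the complexity of equivalence on packet sets.

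For the language with histories, Kahn [21] proves undecidability of several problems about distribution bounds and program comparison. Other decision procedures concern different semantics. Weighted NetKAT [22] assigns weights to individual histories. ProbGKAT [23] compares guarded programs up to bisimilarity. Ong and Kozen [24] decide equivalence for a probabilistic Kleene algebra that uses multisets in place of sets. Bun, Gaboardi, and Glinskih [25] prove PSPACE-completeness of differential privacy for probabilistic Boolean programs. As in §4.2, this involves analyzing a large Markov chain in small space, but their states are single valuations.

Our proofs adapt several classical ideas. Checking a computation with many small automata goes back to Meyer and Stockmeyer [13] and Kozen [12]. The parity device in Theorem 5.2(b) is additive secret sharing. Rapidly decreasing weights are used to evaluate circuits in the P-completeness proofs for network flow [15, 16]. The encoding (6.1) is a superimposed code in the sense of Kautz and Singleton [17]. Theorem 4.1 is a data-independence argument in the tradition of Wolper [26].

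## 9 Conclusion

Equivalence in history-free ProbNetKAT is EXPSPACE-complete and refinement is 2EXPTIME-complete, whether field ranges are finite or infinite. The lower bounds come from the interaction of one loop with coins shared by exponentially many packets.

Two questions remain. Our reduction for refinement uses multicast, so it does not settle refinement of guarded programs. Our reductions for loops also rely on very small probabilities, so they do not settle approximate equivalence with a constant error.
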